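\documentclass{llncs}
\usepackage{times,amssymb,amsmath}
\usepackage[boxed,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\relint}{\operatorname{relint}}
\newtheorem{lem}[theorem]{Lemma}
\renewenvironment{proof}[1][]{\begin{trivlist}
\item[\hspace{\labelsep}{\bf Proof#1:}]}{\qed\end{trivlist}}

\begin{document}
\pagestyle{headings}
\title{Which Cluster Shapes Have a Helly-Type Theorem?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A set of points in $\R^d$ is $(k,K)$-clusterable if $k$ translates of the convex body $K$ cover it. We ask how the shape of $K$ affects the cost of testing this property, and answer the question for every convex body and all $d,k\geq2$. For fixed $K$ and $k$, the query complexity is $\Theta(1/\epsilon)$ in exactly two cases: $k=2$ and $K$ is a parallelotope with at most one face of codimension two bevelled off, or $k=3$ and $K$ is a parallelogram. In every other case it is $\Theta(\frac1\epsilon\log\frac1\epsilon)$, even with two-sided error. The main step is geometric: the same two cases are the only ones in which translates, or homothets, of $K$ satisfy a Helly-type theorem for $k$-piercing. This completes a line of results on boxes, triangles and hexagons due to Danzer and Gr\"unbaum and to Katchalski and Nashtir. It also determines the shapes for which a fractional Helly theorem of the kind conjectured by Chakraborty, Pratap, Roy and Saraf can hold.
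\end{abstract}

\section{Introduction}
Fix a convex body $K$ in $\R^d$ and an integer $k$. A finite set is \emph{$(k,K)$-clusterable} if it is covered by $k$ translates of $K$, and is a \emph{witness} otherwise. Given query access to a set $S$ of $n$ points, a tester has to tell apart the following two cases:
\begin{itemize}
\item $S$ is $(k,K)$-clusterable,
\item $S$ is \emph{$\epsilon$-far}, that is, any $k$ translates of $K$ miss at least $\epsilon n$ of its points.
\end{itemize}
Chakraborty, Pratap, Roy and Saraf~\cite{CPRS} approached this problem through Helly's theorem. For $k=1$, every witness contains one with at most $d+1$ points, and an $\epsilon$-far set contains many of these. For $k>1$ they conjectured a fractional Helly theorem that would again provide many witnesses of bounded size. They also noticed that the shape matters: among balls, ellipsoids and symmetric polygons with at most six sides, only the parallelogram has a Helly-type theorem for more than one cluster.

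This suggests a question. Which shapes have witnesses of bounded size, and are these shapes really easier to test? We give the complete list, with no assumption of symmetry, smoothness or polyhedrality. Call $K$ a \emph{bevelled box} if it is affinely equivalent to
\[
\{x\in[0,1]^d:\ \alpha x_1+\beta x_2\leq1\}\qquad\text{for some }0\leq\alpha,\beta\leq1 .
\]
In the plane these are the triangles, trapezoids, parallelograms, and pentagons with two pairs of parallel sides. In higher dimensions they are the products of these polygons with parallelotopes.

\begin{theorem}\label{thm:main}
Let $K$ be a convex body in $\R^d$, and let $d,k\geq2$. The following are equivalent.
\begin{enumerate}
\item[(a)] Either $k=2$ and $K$ is a bevelled box, or $k=3$, $d=2$ and $K$ is a parallelogram.
\item[(b)] For some $h$, every witness contains a witness with at most $h$ points.
\item[(c)] For some $h$, a finite family of homothets of $K$ is $k$-pierceable whenever all its subfamilies with at most $h$ members are.
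\item[(d)] For some $h$ and some positive function $\gamma$, every $\epsilon$-far set of $n\geq h$ points contains at least $\gamma(\epsilon)\binom nh$ witnesses of size $h$.
\end{enumerate}
\end{theorem}

For example, the Helly-type theorem for two-piercing of triangles has no analogue for tetrahedra, for quadrilaterals without parallel sides, or for a three-dimensional cube with a tiny corner removed. Among symmetric bodies only parallelotopes have one. The same list governs testing.

\begin{theorem}\label{thm:test}
Fix $K$ and $k$ as above. As $\epsilon\to0$, the query complexity of testing $(k,K)$-clusterability is $\Theta(1/\epsilon)$ if (a) holds, and $\Theta(\frac1\epsilon\log\frac1\epsilon)$ otherwise. The upper bounds hold with one-sided error, and the lower bounds hold for adaptive testers with two-sided error.
\end{theorem}

\noindent\textbf{Connection to Piercing:} Since $x\in K+t$ if and only if $t\in x-K$, covering points by translates of $K$ is the same as piercing translates of $-K$. The conjecture of~\cite{CPRS} says that if nearly all $k(d+1)$-tuples of a family of convex sets are $k$-pierceable, then $k$ points pierce nearly the whole family. It would give (d) with $h=k(d+1)$. One can see that it fails in general by repeating the sets in an example with discs given in~\cite{CPRS} and credited there to Kahn. Theorem~\ref{thm:main} shows that it fails for the translates of each single body outside the list (a), whatever size of tuples is used. On the list, it holds once the tuples are large enough.

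\subsection{Other related work}
For axis-parallel boxes and $d,k\geq2$, Danzer and Gr\"unbaum~\cite{DG} proved that a Helly-type theorem for $k$-piercing holds exactly when $k=2$ or $(d,k)=(2,3)$. Katchalski and Nashtir~\cite{KN}, addressing a conjecture of theirs, proved one for two-piercing of homothetic triangles and showed that there is none for translates of a symmetric hexagon. Katz and Nielsen~\cite{KaNi} derived further Helly-type theorems from piercing algorithms. Pentagons with parallel edges are mentioned as a positive case, without proof, in~\cite{CPRS}. We know of no earlier classification of all convex bodies.

Our positive results use the familiar idea of pushing one piercing point into a corner~\cite{DG,KN,KaNi,SW}. The main contribution is the converse. It rests on an obstruction that generalizes the picture, known from four-piercing of rectangles~\cite{SW}, of points sliding along the sides of a box. We use positive circuits of normals, as in Boltyanski's theory for $k=1$ (see~\cite{BMS}).

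Alon \textit{et al.}~\cite{ADPR} and Czumaj and Sohler~\cite{CS} gave clustering testers whose query complexity is nearly linear in $1/\epsilon$, and our general upper bound follows the method of~\cite{CS}. Blais \textit{et al.}~\cite{BFH} proved lower bounds for balls in terms of $k$ and $d$. In proper learning, Bousquet \textit{et al.}~\cite{BHMZ} showed that a Helly number decides whether a factor $\log\frac1\epsilon$ is needed. We adapt their coupon-collector lower bound to testing.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:pos} treats the shapes on the list. Section~\ref{sec:pin} describes the obstruction. Sections~\ref{sec:two} and~\ref{sec:more} use it to exclude all other cases. Section~\ref{sec:test} contains the remaining bounds for testing and completes the proofs of both theorems.

\section{Preliminaries}\label{sec:prelim}
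\subsection{Definitions}
A convex body is a compact convex set with non-empty interior. Homothets have positive ratio. A family is \emph{$k$-pierceable} if some set of at most $k$ points meets all its members.

\smallskip\noindent\textbf{Normals:} For $n\neq0$, let $F(n)$ be the face of $K$ on which $\ip n\cdot$ is maximal. It is a \emph{facet} if it has dimension $d-1$. We call $n$ a \emph{normal} at each point of $F(n)$. Normals are identified with their positive multiples, and limits and closures refer to unit representatives. The normals at $x\in\partial K$ generate a pointed cone $N(x)$, whose extreme rays are the \emph{extreme normals} at $x$. The point $x$ is \emph{regular} if $N(x)$ is a ray. We write $R$ for the set of normals at regular points. It positively spans $\R^d$.

\smallskip\noindent\textbf{Circuits:} A \emph{circuit} always means a minimal positively dependent set of vectors. Its linear dependence is unique up to scale, and every positive dependence is a sum of dependences of circuits. By Farkas' lemma, a finite system of linear inequalities is feasible if every subsystem whose normals form a circuit is feasible.

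\smallskip\noindent\textbf{Long witnesses:} The pair $(k,K)$ has \emph{long witnesses} if there is a constant $C$ such that, for every $m\geq1$, some witness with at most $Cm$ points contains no witness with at most $m$ points.

\subsection{Property Testing}
The input is a list of $n$ points, and a query returns one entry. A tester must accept clusterable inputs and reject $\epsilon$-far inputs, each with probability at least $2/3$. It has one-sided error if it never rejects a clusterable input. Query complexity is taken in the worst case over $n$. Implied constants depend only on $K$ and $k$.

\subsection{Facts about convex bodies}
We use the following standard facts (see~\cite[Section~25]{Rock} and~\cite[Chapter~2]{Sch}).
\begin{enumerate}
\item[(F1)] A limit of normals at points tending to $x$ is a normal at $x$. In particular, $F(n)\cap F(n')=\emptyset$ is an open condition on $(n,n')$. If $c$ is a normal at a point of $\relint F(n)$, then $F(n)\subseteq F(c)$, and so $F(n)\cap F(-c)=\emptyset$.
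\item[(F2)] Each extreme normal at $x$ is a limit of normals at regular points tending to $x$. The body $K$ is the intersection of its supporting halfspaces at regular points. Near $x\in\partial K$, those at regular points near $x$ suffice.
\item[(F3)] Almost every line of a given direction meets $\partial K$ only in regular points. Hence, by Fubini's theorem, for almost every hyperplane of a given direction through the interior of $K$, the regular points of $K$ are dense in the relative boundary of the section.
\item[(F4)] If $x$ is regular with normal $c$, and $\ip c\xi<0$, then $x+\delta\xi$ is interior to $K$ for all small $\delta>0$.
\end{enumerate}

\section{Robust Helly for piercing of bevelled boxes}\label{sec:pos}
In this section, either $K$ is a bevelled box and $k\leq2$, or $K$ is a parallelogram and $k=3$. Then $R$ is finite, and its circuits are pairs $\{\pm e_i\}$ and at most one triple. An \emph{$R$-set} is a set
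\[
X=\{t:\ \ip ct\geq\beta_X(c)\text{ for all }c\in R\},\qquad \beta_X(c)\in\R .
\]
Every homothet of $-K$ is an $R$-set. The \emph{profile} of a non-empty finite family of $R$-sets is the function $\mu(c)=\max_X\beta_X(c)$.

\begin{lem}\label{lem:corner}
For each profile $\mu$ there is a set $Z(\mu)$ of at most $2^{|R|}$ points such that every $k$-pierceable family with profile $\mu$ has a $k$-piercing that uses a point of $Z(\mu)$.
\end{lem}
\begin{proof}
Call $A\subseteq R$ \emph{large} if it misses at most one member of each circuit. Put $P_A=\{t:\ip ct\geq\mu(c)\text{ for all }c\in A\}$. Suppose that $A$ is large and $P_A\neq\emptyset$. Each $c\in R\setminus A$ lies in a circuit whose other members are in $A$, so $\ip c\cdot$ has a finite maximum on $P_A$. By Farkas' lemma a single point $z_A\in P_A$ attains all these maxima, since each circuit involves at most one of them. Any member of the family that meets $P_A$ contains $z_A$. Let $Z(\mu)$ consist of the points $z_A$. It suffices to find a piercing with a point in $P_A$ for some large $A$.

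For each $c$, some piercing point satisfies $\ip ct\geq\mu(c)$. If $k=1$, take $A=R$. If $k=2$, let $s,t$ be the piercing points and take a generic $v$ close to $t-s$. Put $A=\{c:\ip cv>0\}$. Then $t\in P_A$ and $s\in P_{R\setminus A}$. Both sets meet each pair $\{\pm e_i\}\subseteq R$, and one of them contains two members of the triple if there is one. So one of them is large.

For the square and $k=3$, one piercing point satisfies two of the four inequalities. If their normals are not opposite, they form a large set. Otherwise they are, say, $\pm e_1$. We may then give all three points the first coordinate of this one, after which one of them lies in $P_{\{e_1,-e_1,e_2\}}$.
\end{proof}

\begin{lem}\label{lem:helly}
There is a constant $h_k$ such that every finite family of $R$-sets that is not $k$-pierceable has a subfamily of size at most $h_k$ that is not $k$-pierceable.
\end{lem}
\begin{proof}
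We use induction, with $h_0=1$. Choose at most $|R|$ members that attain the profile $\mu$. For each $z\in Z(\mu)$, the members missing $z$ are not $(k-1)$-pierceable, and we add at most $h_{k-1}$ of them that show this. By Lemma~\ref{lem:corner} the resulting subfamily is not $k$-pierceable. Thus $h_k=|R|+2^{|R|}h_{k-1}$ works.
\end{proof}

\begin{lem}\label{lem:sample}
Let $\mathcal F$ be a family of $n$ $R$-sets, and let $\mathcal G\subseteq\mathcal F$ be such that any $k$ points miss at least $\epsilon n$ members of $\mathcal G$. Sample $O(\frac1\epsilon\log\frac2\delta)$ members of $\mathcal F$ uniformly and independently. With probability at least $1-\delta$, the sampled members of $\mathcal G$ are not $k$-pierceable.
\end{lem}
\begin{proof}
For $k=0$ the sample only has to meet $\mathcal G$. For $k\geq1$ we sample in two rounds. With probability at least $1-\delta/2$ the first round meets, for every $c\in R$, the $\lceil\epsilon n/(2|R|)\rceil$ members of $\mathcal G$ with largest $\beta_X(c)$. Let $\mu$ be the profile of the sampled members of $\mathcal G$. At most $\epsilon n/2$ members of $\mathcal G$ violate $\beta_X\leq\mu$.

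For $z\in Z(\mu)$, let $\mathcal G_z$ consist of the members of $\mathcal G$ that satisfy $\beta_X\leq\mu$ and miss $z$. Any $k-1$ points miss at least $\epsilon n/2$ of them. By induction and a union bound, with probability at least $1-\delta/2$ the second round contains, for every $z$, a subfamily of $\mathcal G_z$ that is not $(k-1)$-pierceable. Adding these subfamilies to the members of $\mathcal G$ from the first round keeps the profile equal to $\mu$, so Lemma~\ref{lem:corner} applies.
\end{proof}

Applied to the sets $x-K$ with $x\in S$, Lemma~\ref{lem:sample} shows that the following one-sided tester is correct with $s=O(1/\epsilon)$.

\smallskip
\begin{algorithm}[H]
\KwData{Query access to $S$, and a sample size $s$.}
Draw $s$ points of $S$ uniformly and independently.\\
Accept if and only if the sample is $(k,K)$-clusterable.
\caption{Testing $(k,K)$-clusterability}\label{alg}
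\end{algorithm}

\section{An obstruction to Helly for more than one piercing}\label{sec:pin}
From now on $K$ is an arbitrary convex body. The obstruction is a cycle of translates in which each one can advance towards its successor only by retreating from its predecessor.

\subsection{Pinwheels}
Let $E$ be a set of directions. We say that $a$ and $a'$ \emph{conflict over $E$} if there is a convex body $Q$, which is an intersection of halfspaces with outer normals in $\cl E$, on which $\ip a\cdot$ and $\ip{a'}\cdot$ have no common minimum point. For fixed $E$ this is an open condition on $(a,a')$, by (F1) applied to $Q$.

\begin{lem}\label{lem:conflict}
\begin{enumerate}
\item[(i)] If $E$ positively spans $\R^d$, then any two members of a circuit in $\cl E$ conflict over $E$.
\item[(ii)] If $a,a'$ conflict over $E$, then there are $t\in\R^d$ and at most $d$ normals $c_j\in E$ such that, after scaling the normals,
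\[
a+a'+\textstyle\sum_jc_j=0,\qquad\ip at=1,\qquad\ip{a'}t=-1,\qquad\ip{c_j}t=0 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
(i) For a circuit $C$, the inequalities $\ip cx\leq1$, $c\in C$, define a cylinder over a simplex in the span of $C$. Different members of $C$ are minimized over different vertices of this simplex. Make the cylinder bounded by adding distant halfspaces with normals in $E$.

(ii) By approximation we may take $Q$ to be a polytope with normals in $E$. Its image under $x\mapsto(\ip ax,\ip{a'}x)$ is a polygon or segment in which no point minimizes both coordinates. So, after scaling, $a+a'$ is minimized on a face of $Q$ on which $\ip a\cdot$ is not constant. Take $t$ parallel to this face with $\ip at=1$. By linear programming duality, $-(a+a')$ is a non-negative combination of at most $d$ normals of facets containing the face.
\end{proof}

Let $K_1,\dots,K_k$ be translates of $K$, with indices taken modulo $k\geq2$. A boundary point of $K_i$ is \emph{free} if it lies in no other $K_j$. Let $E_i$ be the set of normals of $K_i$ at its free regular points. The translates form a \emph{$k$-pinwheel} if the following hold.
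\begin{enumerate}
\item[(P1)] Up to order, they are the only $k$ translates of $K$ that cover $\bigcup_iK_i$, and each $E_i$ positively spans $\R^d$.
\item[(P2)] For each $i$ there is a point $z_i$ that is a regular boundary point of both $K_i$ and $K_{i+1}$ and lies in no other $K_j$. The normals $a_i$ of $K_i$ and $a'_{i+1}$ of $K_{i+1}$ at $z_i$ are linearly independent.
\item[(P3)] For each $i$, the normals $a_i$ and $a_i'$ conflict over $E_i$.
\end{enumerate}

\begin{lem}\label{lem:pinwheel}
If $K$ has a $k$-pinwheel, then $(k,K)$ has long witnesses.
\end{lem}
\begin{proof}
Apply Lemma~\ref{lem:conflict}(ii) to $a_i,a_i'$. We obtain vectors $t_i$ and normals $c_{ij}$ at free regular points $x_{ij}$ of $K_i$. Fix an interior point $o_i$ of $K_i$, and a finite set $G_i$ of free regular points of $K_i$ whose normals positively span $\R^d$. Call the points $z_i$, the points $x_{ij}$ and the points of $G_i$ \emph{marked}. Choose $\rho>0$ so that each marked point has distance more than $2\rho$ from every $K_j$ that does not contain it.

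There is a finite set $S_0\subset\bigcup_i\operatorname{int}K_i$ such that every cover of $S_0$ by $k$ translates arises by moving each $K_i$ less than $\rho$. Otherwise, take longer and longer initial parts of a dense sequence in $\bigcup_i\operatorname{int}K_i$ and pass to a limit of the offending covers. The limit contradicts (P1). (Translates that escape to infinity can be replaced by a fixed distant one.)

Given $m$, let $\delta>0$ be small, and add the following points to $S_0$:
\begin{enumerate}
\item for each $g\in G_i$, the point $g+C_1m\delta(o_i-g)$;
\item for each $x_{ij}$, a point $x_{ij}+\delta\xi$ with $\ip{c_{ij}}\xi=-\frac1{8d}$;
\item for each $i$ and each integer $l$ with $|l|\leq C_2m+1$, a point $z_i+\delta\xi$ \emph{of level $l$}, where $\ip{a_i}\xi=l+\frac34$ and $\ip{a'_{i+1}}\xi=-l+\frac34$.
\end{enumerate}
The vectors $\xi$ do not depend on $\delta$, and the constants $C_1,C_2$, chosen below, depend on neither $m$ nor $\delta$. The resulting set $S$ has $O(m)$ points.

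\emph{Any $m$ points of $S$ are clusterable.} For $\tau\in\{0,\dots,m\}$ consider the translates $K_i+\delta\tau t_i$. For small $\delta$ they cover $S_0$. By convexity they cover the points of type~1, provided that $K_i$ contains the ball of radius $|t_i|/C_1$ about $o_i$; this fixes $C_1$. By (F4) they cover the points of type~2. Again by (F4), the point of level $l$ near $z_i$ lies in the $i$-th translate if $\tau\geq l+1$, and in the next one if $\tau\leq l-1$. So only points of level $\tau$ can be missed, and any $m$ points avoid one of the levels $0,\dots,m$.

\emph{The set $S$ is not clusterable.} A cover would consist of translates $K_i+\delta y_i$ with $|\delta y_i|<\rho$. For small $\delta$, each added point is within $\rho$ of its marked point $x$, so it can lie in $K_i+\delta y_i$ only if $x\in K_i$. Moreover, if $c$ is the normal of $K_i$ at $x$, then
\[
x+\delta\xi\in K_i+\delta y_i\quad\Longrightarrow\quad\ip c{y_i}\geq\ip c\xi .
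\]
Put $A_i=\ip{a_i}{y_i}$ and $A_i'=\ip{a_i'}{y_i}$. The points of type~1 give $|y_i|=O(m)$, and we fix $C_2$ so that this implies $|A_i|\leq C_2m$. The points of type~2 give $A_i+A_i'\leq\frac18$. Choose $i$ with $A_i$ smallest, and the integer $l$ with $l-\frac14\leq A_i<l+\frac34$. The point of level $l$ near $z_i$ is not in the $i$-th translate, so $A'_{i+1}\geq-l+\frac34$. Hence $A_{i+1}\leq l-\frac58<A_i$, a contradiction.
\end{proof}

\subsection{Pinwheels from inscribed parallelograms}
A \emph{frame} with vector $v$ is a pair of chords $[q,p]$, $[q',p']$ of $K$ with $p-q=p'-q'=v$ and with regular endpoints. We always denote the normals at $p,q,p',q'$ by $a,b,a',b'$, and we require each of the pairs $\{a,b\}$ and $\{a',b'\}$ to be linearly independent. Then $a,a'$ are positive on $v$, and $b,b'$ are negative on $v$. Let $E^{\pm}$ be the set of normals at regular points $x$ with $x\pm v\notin K$. These are the sets $E_i$ of the pair $K$, $K+v$, with $E^-$ belonging to $K$.

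\begin{lem}\label{lem:frame}
Every frame has the following properties. Parts (i) and (ii) also hold with $b,b',E^+,-v$ in place of $a,a',E^-,v$.
\begin{enumerate}
\item[(i)] $E^-$ positively spans $\R^d$. Its closure contains $a$, $a'$, every $c\in R$ with $\ip cv\leq0$, and every extreme normal at a point $x$ with $x-v\notin K$.
\item[(ii)] If $F(-a)\cap F(-a')=\emptyset$, then $a,a'$ conflict over $E^-$.
\item[(iii)] If $a,a'$ conflict over $E^-$ and $b,b'$ conflict over $E^+$, then $K$ and $K+v$ form a $2$-pinwheel.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The free points of $K$ form an open subset of $\partial K$, so the last assertion follows from (F2). Suppose that $x$ is regular with normal $c$, and $\ip cv\leq0$. If $x$ is not free, then $\ip cv=0$. Slide $x$ in direction $-v$ almost to the end of $(x+\R v)\cap K$. It stays regular with normal $c$ and becomes free.

Choose $\xi$ with $\ip a\xi=0<\ip b\xi$. There are boundary points of the form $p+\delta\xi+o(\delta)$, and they are free. So $a\in\cl E^-$, and likewise $a'\in\cl E^-$. Every $n$ with $\ip nv<0$ is a normal at a free point, hence lies in the cone generated by $\cl E^-$. Since $\ip av>0$, this cone is $\R^d$. Therefore $E^-$ also positively spans $\R^d$.

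(ii) Let $Q$ be the intersection of the supporting halfspaces of $K$ at free regular points. It is bounded by (i). All points of $F(-a)$ are free, so by (F2) the bodies $Q$ and $K$ coincide near $F(-a)$. Hence $\ip a\cdot$ is minimized on $Q$ exactly in $F(-a)$. The same holds for $a'$.

(iii) Take $z_1=p$ and $z_2=p'$. Only uniqueness of the cover remains. If $K+s$ and $K+t$ cover $K\cup(K+v)$, taking convex hulls gives $K+[0,v]\subseteq K+[s,t]$. So $[0,v]\subseteq[s,t]$, and $s,t$ are multiples of $v$. On the line through $p$ and $q$, two translates of $[q,p]$ now cover $[q,p+v]$. This forces $\{s,t\}=\{0,v\}$.
\end{proof}

\section{Helly for two piercing of convex bodies}\label{sec:two}
\emph{Throughout this section we assume that $K$ has no $2$-pinwheel.} We show that $K$ is a bevelled box.

Call a facet $F$ a \emph{base} if $K\subseteq F+\R w$ for some vector $w$. We first prove that the normals of bases span $\R^d$. We then use the bases to construct frames explicitly.

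\subsection{Finding bases}
\begin{lem}\label{lem:facet}
Let $n$ be a normal at $x$ such that $F(-c)\subseteq F(-n)$ for every normal $c$ at $x$. Then $F(n)$ or $F(-n)$ is a facet. In particular, this conclusion holds for every $n\in R$.
\end{lem}
\begin{proof}
Suppose not. Choose $y\in\relint F(-n)$, and a vector $e\perp n$ parallel to neither face. The lines $x+\R e$ and $y+\R e$ meet $K$ only in $x$ and $y$. By (F3) and Fubini's theorem there is an interior point $o$ such that, for almost all $\theta\in(0,1)$, the chord parallel to $e$ through $(1-\theta)x+\theta o$ has regular endpoints. These chords shrink to $x$ as $\theta\to0$. Their length is a positive concave function of $\theta$, and so maps null sets to null sets. Thus almost every small length is realized by a chord near $x$ with regular endpoints. The same holds at $y$.

Take two such chords of equal length, $[q,p]$ near $x$ and $[q',p']$ near $y$. The two normals of each chord have different signs on $e$ and are close to one pointed cone, so they are independent. Hence the chords form a frame. For normals $c$ at $x$ and $c'$ at $y$, the hypothesis and (F1) give $F(-c)\cap F(-c')=\emptyset$. By compactness this persists for the pairs $(a,a')$ and $(b,b')$. Lemma~\ref{lem:frame} now gives a pinwheel.
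\end{proof}

In the next three lemmas, $F=F(u)$ is a facet and $|u|=1$. We think of $u$ as pointing upwards. The \emph{depth} of a point is its distance below the hyperplane $H$ of $F$, and $\bar n$ is the component of $n$ in the horizontal space $u^\perp$. A \emph{rim point} is a regular boundary point $x$ of $F$, regarded as a convex body in $H$. Its unit outer normal in $H$ is denoted by $\nu(x)$.

\begin{lem}\label{lem:rim}
If $F$ is not a base, it has rim points $x_1,\dots,x_r$ with the following property. Whenever $b_i\neq u$ is a normal of $K$ at a point close enough to $x_i$, for $i=1,\dots,r$, some of the $b_i$ form a circuit with $-u$.
\end{lem}
\begin{proof}
For a finite set $X$ of rim points, let $F_X\subseteq H$ be the intersection of the halfspaces supporting $F$ at $X$. Put $W_X=\{w:\ip uw=-1,\ K\subseteq F_X+\R w\}$. This set is compact when $F_X$ is bounded. Since $F$ is not a base, $\bigcap_XW_X=\emptyset$. Hence $W_X=\emptyset$ for some $X=\{x_1,\dots,x_r\}$ with $F_X$ bounded.

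Suppose that the property fails along a sequence of choices of normals $b_i$ at points $x_i'\to x_i$. Write $b_i=\nu_i+s_iu$ with $\nu_i$ a horizontal unit vector. The numbers $s_i$ are bounded below, because $-u$ is not a normal at $x_i$. As $u$ is not in the cone generated by the $b_i$, there is a $w$ with $\ip uw=-1$ and $\ip{b_i}w\geq0$ for all $i$. Let $\pi$ be the projection onto $H$ along $w$. For $z\in K$ we have $\ip{b_i}{\pi z}\leq\ip{b_i}z\leq\ip{b_i}{x_i'}$, and hence
\[
\ip{\nu_i}{\pi z-x_i'}\leq-s_i\operatorname{depth}(x_i')\leq o(1).
\]
Taking $z\in F$ shows that $\nu_i\to\nu(x_i)$. Taking an interior point $z$ then shows that the vectors $w$ are bounded. Any of their limit points lies in $W_X$, a contradiction.
\end{proof}

\begin{lem}\label{lem:parallel}
If $F(u)$ and $F(-u)$ are both facets, then one of them is a base.
\end{lem}
\begin{proof}
Suppose not, and let $x_i$ and $y_j$ be the rim points given by Lemma~\ref{lem:rim} for $F(u)$ and $F(-u)$. Whenever $\nu(x_i)\neq\nu(y_j)$, fix a small positive multiple $v_{ij}$ of $\nu(y_j)-\nu(x_i)$. Then $x_i+v_{ij}\in\relint F(u)$ and $y_j-v_{ij}\in\relint F(-u)$.

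By (F3), for suitable arbitrarily small $\tau>0$ there are regular points $q_i$ near $x_i$ at depth $\tau$, and regular points $p_j$ near $y_j$ at height $\tau$ above $F(-u)$. Let $b_i$ and $a_j$ be their normals. Lemma~\ref{lem:rim} gives circuits $\{-u\}\cup\{b_i:i\in I\}$ and $\{u\}\cup\{a_j:j\in J\}$. The vectors $\bar b_i$, $i\in I$, are positively dependent, and their directions are close to $\nu(x_i)$. So these $\nu(x_i)$ are not all equal, and we can pick $i\in I$ and $j\in J$ with $\nu(x_i)\neq\nu(y_j)$.

Put $v=v_{ij}+\tau u$. The chords $[q_i,q_i+v]$ and $[p_j-v,p_j]$ form a frame with $(a,b,a',b')=(u,b_i,a_j,-u)$. Points $x$ at height less than $\tau$ satisfy $x-v\notin K$, so the second circuit lies in $\cl E^-$. Symmetrically, the first lies in $\cl E^+$. Lemmas~\ref{lem:conflict}(i) and~\ref{lem:frame} give a pinwheel.
\end{proof}

\begin{lem}\label{lem:bevel}
Suppose that $F=F(u)$ is a facet but not a base, and that $Z=F(-u)$ is not a facet. Let $y\in\relint Z$. Then $-u$ is not extreme at $y$. Moreover, $u=b_1+\dots+b_m$, where each $-b_i$ is extreme at $y$, and $u,b_i$ are the two extreme normals at some point $x_i$.
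\end{lem}
\begin{proof}
At a rim point $x$, the cone $N(x)$ is generated by $u$ and an extreme normal $b(x)$. Either $b(x)=u$, or $\bar b(x)$ is a positive multiple of $\nu(x)$. Let $G$ be the set of extreme normals at $y$ and at the points of $F$.

\smallskip\noindent\emph{Claim. Let $x$ be a rim point, and let $e$ be a horizontal vector, not parallel to $Z$, with $\ip{\nu(x)}e<0$. Suppose that regular points $q_n\to y$ have normals $g_n\to c$ with $\ip{g_n}e<0$. Then $b(x)\neq u$, and $b(x)$ and $c$ do not conflict over $G$.}
\smallskip

The line $y+\R e$ meets $K$ only in $y$. So the chord from $q_n$ in direction $e$, which has positive length by (F4), ends at a point $p_n\to y$. Fix a large $n$, and put $q'=q_n$ and $v_0=p_n-q_n$. Then $x+v_0\in\relint F$ and $y+v_0\notin K$.

By (F2) there are regular points $q\notin F$, arbitrarily close to $x$, whose normals $b$ are arbitrarily close to $b(x)$. Let $\tau$ be the depth of $q$. By (F3), after an arbitrarily small change of $q$, there is also a regular point $p'$ near $p_n$ that is higher than $p_n$ by exactly $\tau$. Put $v=p'-q'$ and $p=q+v$. Then $v$ is close to $v_0$, so $p\in\relint F$ and $y+v\notin K$. The normals $a',b'$ are distinct and close to the pointed cone $N(y)$. We have therefore obtained a frame with $a=u$.

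By (F1), $F(-u)\cap F(-a')=\emptyset$, so $a,a'$ conflict over $E^-$. Hence $b,b'$ do not conflict over $E^+$. But $(b,b')$ is as close as we like to $(b(x),c)$. If $b(x)=u$, then $F(-b)\cap F(-b')=\emptyset$ by (F1), contrary to Lemma~\ref{lem:frame}(ii). Finally, $G\subseteq\cl E^+$ by Lemma~\ref{lem:frame}(i), so $b(x)$ and $c$ cannot conflict over $G$. This proves the claim.

For any $e$ as in the claim, suitable points $q_n$ exist: by (F3), take starting points of chords in direction $e$ that shrink to $y$. So $b(x)\neq u$ for all rim points. It follows that $G$ positively spans $\R^d$, since its cone contains $\pm u$ and all $b(x)$. By Lemma~\ref{lem:rim}, $u=b_1+\dots+b_m$ for linearly independent normals $b_i=b(x_i)$. The vectors $\bar b_i$ form a circuit, and in particular have distinct directions.

Suppose that $-u$ is extreme at $y$. As $Z$ is nowhere dense in $\partial K$, there are regular points $q_n\to y$ outside $Z$ with normals $g_n\to-u$. Take a generic horizontal $e$. Changing its sign and passing to a subsequence, we get $\ip{g_n}e<0$ for all $n$. Some $i$ has $\ip{\nu(x_i)}e<0$. But $b_i$ and $-u$ lie in the circuit $\{-u,b_1,\dots,b_m\}\subseteq G$, contrary to the claim.

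Thus $-u=c_1+\dots+c_l$ for independent extreme normals $c_j$ at $y$, with $l\geq2$. The $\bar c_j$ are also non-zero and have distinct directions. If $b_i\neq c_j$ lie in a common circuit in $G$, then $\bar b_i$ and $\bar c_j$ have opposite directions. Otherwise we could choose $e$ negative on both, and (F2) would contradict the claim.

Since $\sum b_i+\sum c_j=0$, each $b_i$ lies in a circuit $C$ made of $b$'s and $c$'s. By independence, $C$ contains some $b$ that is not among the $c_j$, and some $c$ that is not among the $b_i$. A third member of $C$ would have the horizontal direction of $b$ if it is one of the $b_i$, and that of $c$ if it is one of the $c_j$. Both are impossible. So $C=\{b_i,-b_i\}$, and $-b_i$ is one of the $c_j$.
\end{proof}

\begin{lem}\label{lem:span}
The normals of the bases of $K$ span $\R^d$.
\end{lem}
\begin{proof}
Let $V$ be their span. By Lemma~\ref{lem:facet}, every member of $R$ is a facet normal up to sign. So it suffices to show that each facet normal $u$ lies in $V$. By Lemma~\ref{lem:parallel} we may assume that Lemma~\ref{lem:bevel} applies to $u$, and we show that each $b_i$ lies in $V$.

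Since $-b_i$ is a normal at $y$, we have $F(-u)\subseteq F(-b_i)$. Hence $F(-c)\subseteq F(-b_i)$ for every normal $c$ at $x_i$. By Lemma~\ref{lem:facet}, $F(n)$ is a facet for some $n\in\{b_i,-b_i\}$. If $F(-n)$ is a facet too, then $n\in V$ by Lemma~\ref{lem:parallel}. Suppose it is not. The normal $-n$ is extreme at some point of $F(-n)$, and hence at its relative interior points. Then Lemma~\ref{lem:bevel}, applied to $n$, shows that $F(n)$ must be a base.
\end{proof}

\subsection{From bases to a bevelled box}
By Lemmas~\ref{lem:conflict}(i) and~\ref{lem:frame}, $K$ has no frame of the following kind, which we call \emph{forbidden}:
\begin{itemize}
\item $a\neq a'$ lie in a circuit of $R$ whose other members are non-positive on $v$, and
\item $b\neq b'$ lie in a circuit of $R$ whose other members are non-negative on $v$.
\end{itemize}
Our goal is to find coordinates in which
\begin{equation}\label{eq:goal}
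R\subseteq\{\pm e_1,\dots,\pm e_d,\ \lambda_1e_1+\lambda_2e_2\}\quad\text{for some }\lambda_1,\lambda_2>0 .
\end{equation}
This suffices: after translating and scaling so that each coordinate ranges over $[0,1]$ on $K$, the body has the form in the definition of a bevelled box.

Choose bases $F(c_1),\dots,F(c_d)$ with independent normals, and vectors $w_j$ with $K\subseteq F(c_j)+\R w_j$ and $\ip{c_j}{w_j}=-1$. A point of $K$ outside $F(c_j)$ can be moved within $K$ in direction $-w_j$. Hence
\begin{equation}\label{eq:w}
\ip c{w_j}\geq0\qquad\text{for all }c\in R\setminus\{c_j\}.
\end{equation}

\begin{lem}\label{lem:orthant}
If the $w_j$ are not positively dependent, then $K$ is a bevelled box.
\end{lem}
\begin{proof}
Write the matrix $(\ip{c_i}{w_j})$ as $B-I$, so that $B\geq0$. If $B$ had spectral radius at least $1$, a non-negative Perron vector $\gamma$ would make $\sum\gamma_jw_j$ non-negative on all of $R$, and hence zero. So the spectral radius is less than $1$, and $(I-B)^{-1}\geq0$. Use the vectors $\sum_l((I-B)^{-1})_{lj}w_l$ as a coordinate basis. Then $c_i=-e_i$, and by~\eqref{eq:w} all other members of $R$ are non-negative vectors.

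Translate $K$ so that $F(-e_i)$ lies in $\{x_i=0\}$. Now $K$ is a down-closed subset of the non-negative orthant. If $x_i=0$, all other coordinates of $x$ are positive, and $x$ lies coordinatewise below an interior point, then $x$ is regular with normal $-e_i$. Each non-negative $n\in R$ gives a circuit $C(n)=\{n\}\cup\{-e_i:n_i>0\}$. We exclude three configurations of non-negative normals $n,g\in R$. Below, $\eta>0$ is small.

\emph{(1) $n_1,n_2>0$ and $g_1,g_3>0$, where $n=g$ is allowed.} Let $p$ be regular with normal $n$, so that all its coordinates are positive. Keeping coordinates $4,\dots,d$ equal to those of $p$, put
\[
q=(0,\ p_2+\eta,\ p_3/2),\qquad p'=(p_1+\eta,\ 0,\ p_3/2),\qquad q'=(\eta,\ \eta,\ 0).
\]
Decreasing $p_1$ or $p_2$ slightly moves $p$ into the interior, so these three points lie below interior points. We get a frame with $v=(p_1,-\eta,p_3/2,0,\dots,0)$ and $(a,b,a',b')=(n,-e_1,-e_2,-e_3)$. The circuits $C(n)$ and $C(g)$ show that it is forbidden.

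\emph{(2) $n$ has support $\{1,2\}$ and $g$ has support $\{3,4\}$.} With all further coordinates equal to $\eta$, put
\[
p=\eta(0,1,1,2),\quad q=\eta(1,2,0,1),\quad p'=\eta(1,0,2,1),\quad q'=\eta(2,1,1,0).
\]
Here $v=\eta(-1,-1,1,1,0,\dots,0)$ and $(a,b,a',b')=(-e_1,-e_3,-e_2,-e_4)$. Again $C(n)$ and $C(g)$ show that the frame is forbidden.

Both arguments apply after any permutation of the coordinates. So we may assume that every member of $R$ other than the $\pm e_i$ has support $\{1,2\}$. Thus $K$ is the product of a planar body and a box.

\emph{(3) $n\neq g$ both have support $\{1,2\}$.} Take regular points $p,q$ with normals $n,g$ that agree in coordinates $3,\dots,d$, and let $v=p-q$. Since $\ip nv>0>\ip gv$, we may assume $v_1>0>v_2$. With the same further coordinates, put $p'=(v_1,0)$ and $q'=(0,-v_2)$. These points lie below interior points, because $v_1<p_1$ and $-v_2<q_2$. The frame has $(a,b,a',b')=(n,g,-e_2,-e_1)$, and $C(n)$ and $C(g)$ show that it is forbidden.

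So at most one member of $R$ differs from the $\pm e_i$, which gives~\eqref{eq:goal}.
\end{proof}

\begin{lem}\label{lem:bundle}
If the $w_j$ are positively dependent, then $K$ is a bevelled box.
\end{lem}
\begin{proof}
Say that $w_1,\dots,w_r$ form a circuit, where $r\geq2$. Let $W$ be their span, which has dimension $r-1$, and let $D=\{c_1,\dots,c_r\}$. By~\eqref{eq:w}, all members of $R\setminus D$ are orthogonal to $W$. Their halfspaces define a convex set $K'$ that is invariant under $W$. Since $K$ is bounded, the restrictions of $c_1,\dots,c_r$ to $W$ form a circuit. Hence the sections of $K$ parallel to $W$ are simplices. Also, a circuit of $R$ that meets $D$ contains all of $D$, with coefficients in fixed ratios.

\smallskip\noindent\emph{Claim. Let $a\in D$ and $b\in R$, with $\{a,b\}\neq D$, and suppose $\ip av>0>\ip bv$. For all small $\eta>0$ there are regular points $q$ and $p=q+\eta v$ with normals $b$ and $a$.}
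\smallskip

If $b\notin D$, take the section through a regular point with normal $b$. It is a simplex of dimension $r-1$, and all its points are regular points of $K'$ with normal $b$. If $b\in D$, then $r\geq3$, and we take the section through an interior point of $K$. In either case choose $x$ in the section at which the tight inequalities from $D$ are exactly those of $D\cap\{a,b\}$. Choose $\xi\in W$ with $\ip a\xi=-\ip av$ and $\ip b\xi=0$. Then $q=x+\eta\xi$ works, by (F4) and the invariance of $K'$. This proves the claim. Note that $a$ and $b$ are independent.

Let $C\subseteq R$ be a circuit containing $c_1$. It contains $D$ properly, as $D$ is independent. If $|C|\geq4$, pick distinct $b,b'\in C\setminus\{c_1,c_2\}$. There is a $v$ that is positive on $c_1,c_2$, negative on $b,b'$, and zero on the rest of $C$. The claim gives a forbidden frame with $a=c_1$ and $a'=c_2$. Therefore $r=2$ and $C=\{c_1,c_2,g\}$, and $C$ is the only circuit that meets $D$.

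Suppose that $C'\neq C$ is a circuit with at least three members. Then $C'\subset W^\perp$. Scale its members to have sum zero. For each pair in $C'$, take the vector in the span of $C'$ on which the two members of the pair have value $2-|C'|$ and the other members have value $2$. These vectors sum to zero, so $g$ is non-positive on one of them. Perturbing it, we get a $v$ that is negative on $g$ and on two members $b,b'$ of $C'$, and positive on the rest of $C'$. Since $-g$ is a positive combination of $c_1$ and $c_2$, adding a multiple of $w_1$ makes $v$ positive on both $c_1$ and $c_2$. The claim again gives a forbidden frame.

So every circuit other than $C$ is a pair of opposite vectors. Each member of $R$ lies in a circuit. We can therefore choose $n_3,\dots,n_d$, forming a basis modulo the span of $C$, with $\pm n_i\in R$. For $c\in R$, write $-c$ as a positive combination of independent members of $C\cup\{\pm n_3,\dots,\pm n_d\}$. Together with $c$ they form a circuit. Thus $R\subseteq C\cup(-C)\cup\{\pm n_3,\dots,\pm n_d\}$. Finally, $-C\not\subseteq R$, which gives~\eqref{eq:goal}.
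\end{proof}

Lemmas~\ref{lem:orthant} and~\ref{lem:bundle} show that a body without a $2$-pinwheel is a bevelled box. With Lemma~\ref{lem:pinwheel}, this proves the following.

\begin{theorem}\label{thm:two}
If a convex body $K$ in $\R^d$, $d\geq2$, is not a bevelled box, then $(2,K)$ has long witnesses.
\end{theorem}

\section{Helly for more than two piercing of convex bodies}\label{sec:more}
For bevelled boxes we build pinwheels from translates that barely overlap.

\begin{lem}\label{lem:touch}
Suppose that $K+v_1^0,\dots,K+v_k^0$ have disjoint interiors, and that each has finitely many free regular points whose normals positively span $\R^d$. If each $v_i$ is close enough to $v_i^0$, then the corresponding points of $K+v_i$ are free, and (P1) holds.
\end{lem}
\begin{proof}
By comparing volumes, any cover of $\bigcup_i(K+v_i^0)$ by $k$ translates has the same union and has disjoint interiors. The lexicographically largest point of the union determines the largest translation vector in both lists. Removing this translate and repeating shows that the lists agree.

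By compactness, if the $v_i$ are close to the $v_i^0$, then any cover of $\bigcup_i(K+v_i)$ consists of translates $K+v_i'$ with $v_i'$ close to $v_i^0$. Each chosen point of $K+v_i$ is still free, and can be covered only by $K+v_i'$. Hence $\ip c{v_i'-v_i}\geq0$ for its normal $c$. These normals positively span $\R^d$, so $v_i'=v_i$.
\end{proof}

\begin{lem}\label{lem:examples}
A planar bevelled box other than a parallelogram has a $3$-pinwheel. The cube $[0,1]^3$ has a $3$-pinwheel. The square has a $4$-pinwheel.
\end{lem}
\begin{proof}
In each case (P1) follows from Lemma~\ref{lem:touch}, and (P3) follows from Lemma~\ref{lem:conflict}(i).

Let $K=\{x\in[0,1]^2:\ip nx\leq1\}$, where $n=(\alpha,\beta)$, $0<\alpha,\beta\leq1$ and $\alpha+\beta>1$. Take
\[
v_1=(-\eta,\,-1+2\eta),\qquad v_2=(-1+2\eta,\,\eta),\qquad v_3=(0,0).
\]
For $\eta=0$ the interiors are disjoint, and each translate has free regular points with each of the normals $-e_1,-e_2,n$. These three normals form a circuit. For small $\eta>0$ put
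\[
z_1=(-\eta,\eta),\quad z_2=\Big(0,\ \frac{1-\alpha+2\alpha\eta}\beta+\eta\Big),\quad z_3=\Big(\frac{1-\beta+2\beta\eta}\alpha-\eta,\ 0\Big).
\]
Both fractions lie in $[2\eta,1-\eta)$. So $z_1$ is to the left of $K_3$, $z_2$ is above $K_1$, and $z_3$ is below $K_2$. Each $z_i$ is a crossing of two edges. The pairs $(a_i,a_{i+1}')$ are $(-e_1,-e_2)$, $(n,-e_1)$ and $(-e_2,n)$. Thus $a_i,a_i'$ are distinct members of the circuit for each $i$.

For the cube, take $v_1=(0,-\theta,\theta)$ and $z_1=(1,0,\frac12)$, with $\theta$ slightly less than $\frac12$. Obtain the other $v_i$ and $z_i$ by the cyclic shift $(x_1,x_2,x_3)\mapsto(x_3,x_1,x_2)$. For $\theta=\frac12$ the interiors are disjoint and every facet has free points. Here $a_i=e_i$ and $a_i'=-e_i$.

For $[0,1]^2$, take the vectors $(0,-\theta)$, $(\theta,0)$, $(0,\theta)$, $(-\theta,0)$, with $\theta$ slightly less than $1$. Let $z_1,\dots,z_4$ be $(1,0)$, $(1,1)$, $(0,1)$, $(0,0)$. For $\theta=1$ the squares meet only at corners. Again $a_i'=-a_i$.
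\end{proof}

\begin{theorem}\label{thm:long}
If $d,k\geq2$ and condition (a) of Theorem~\ref{thm:main} fails, then $(k,K)$ has long witnesses.
\end{theorem}
\begin{proof}
Long witnesses for $(k,K)$ give long witnesses for $(k+1,K)$, by adding one distant point. They give long witnesses for $(k,K\times[0,1])$, by placing them in the hyperplane $x_{d+1}=0$. So Theorem~\ref{thm:two} and Lemmas~\ref{lem:pinwheel} and~\ref{lem:examples} cover all cases.
\end{proof}

\section{Application in Testing of Clustering}\label{sec:test}
\begin{lem}\label{lem:balls}
If $(k,K)$ has long witnesses with constant $C$, then for every $m$ there are $N$ disjoint balls, with $m<N\leq Cm$, such that any $N-1$ of them can be covered by $k$ translates of $K$, while any $k$ translates miss one of the balls entirely.
\end{lem}
\begin{proof}
Take an inclusion-minimal witness of size $N$, where $m<N\leq Cm$, and shrink it slightly. It remains a witness, since clusterability is a closed condition. Each proper subset now lies in the interiors of $k$ translates. Take small balls around its points, so small that every choice of one point from each ball is still a witness.
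\end{proof}

\begin{proof}[ of Theorem~\ref{thm:main}]
Assume (a). Lemma~\ref{lem:helly} gives (b) and, after reflection in the origin, (c), with $h=h_k$. Let $S$ be $\epsilon$-far. By Lemma~\ref{lem:sample}, a sample of $s=O(1/\epsilon)$ points contains a witness with probability at least $2/3$, and hence contains one of size at most $h$. By a union bound, $h$ independent random points of $S$ form a witness with probability at least $\frac23s^{-h}$. A uniformly random $h$-subset does so with at least this probability. This proves (d), with $\gamma(\epsilon)=\Omega(\epsilon^h)$.

If (a) fails, Theorem~\ref{thm:long} refutes (b), and hence (c). Given $h$, apply Lemma~\ref{lem:balls} with $m=h$ and put equally many points in each ball. The resulting set is $\frac1N$-far and has no witness of size $h$. So (d) fails.
\end{proof}

\begin{proof}[ of Theorem~\ref{thm:test}]
\emph{Upper bounds.} Case (a) was treated in Section~\ref{sec:pos}. In general, suppose that Algorithm~\ref{alg} accepts an $\epsilon$-far set. Split the sample into at most $k$ clusters, and cover each using the lexicographically smallest translation vector. By Helly's theorem, this vector is determined by at most $d$ points of the cluster. There are at most $s^{kd}$ choices for the positions of these points in the sample. For each choice, the other sample points are independent of the resulting translates. So the probability of acceptance is at most $s^{kd}(1-\epsilon)^{s-kd}$. This is less than $1/3$ for some $s=O(\frac1\epsilon\log\frac1\epsilon)$.

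\emph{Lower bounds.} Take $k$ tight, equally large clusters far from each other, and move $\lceil\epsilon n\rceil$ randomly chosen entries to a further distant location. For small $\epsilon$ the input becomes $\epsilon$-far, and $\Omega(1/\epsilon)$ queries are needed to notice the change.

Now suppose that (a) fails. Apply Theorem~\ref{thm:long} and Lemma~\ref{lem:balls} with $m=\lfloor1/(2C\epsilon)\rfloor$. Then $N=\Theta(1/\epsilon)$ and $N\leq1/(2\epsilon)$. We define two random inputs. In the first, each entry independently picks a uniform ball and a uniform point in it. For large $n$, with probability at least $0.99$ each ball receives at least $\epsilon n$ points, so that the input is $\epsilon$-far. In the second, we first discard a uniformly random ball and then do the same with the remaining ones. This input is always clusterable.

In both cases the entries are exchangeable, so we may assume that the tester reads the first $s$ of them. Let $Y$ be the number of balls it does not see. The likelihood ratio of the second view with respect to the first is $\Lambda=\frac YN(1-\frac1N)^{-s}$. Under the first distribution,
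\[
\mathbb E\Lambda^2=\frac1N\Big(1-\frac1N\Big)^{-s}+\frac{N-1}N\cdot\frac{(1-2/N)^s}{(1-1/N)^{2s}}\ \leq\ \frac{e^{s/(N-1)}}N+1 .
\]
If $s\leq\frac12(N-1)\ln N$, the total variation distance between the two views is at most $\frac12(\mathbb E\Lambda^2-1)^{1/2}\leq\frac12N^{-1/4}$, which tends to $0$. Hence a tester needs $\Omega(N\log N)=\Omega(\frac1\epsilon\log\frac1\epsilon)$ queries.
\end{proof}

\section{Conclusion and Open Problems}
We determined all convex bodies whose translates or homothets satisfy a Helly-type theorem for more than one piercing point. These are exactly the cluster shapes that can be tested without a logarithmic loss, and no convex shape has an intermediate query complexity.

We did not optimize the constants. The bound on $h$ from Lemma~\ref{lem:helly} is exponential in $d$, whereas for boxes and $k=2$ it is known that $h\leq3d$~\cite{DG}. What is the least $h$ for each bevelled box? It would also be interesting to classify non-convex shapes, where our use of supporting halfspaces is no longer available.

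\end{document}
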